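# Valuing a Feature from Logged Bandit Data with Many Actions: A Threshold near $k=\ln^2 b$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the reward of the best policy based on one feature can be estimated from $n$ logged records. The feature has $b$ values, there are $k$ actions, rewards lie in $[0,1]$, and logging is unconfounded, with known propensities of at least $1/M$. Plug-in estimation, which Atan, Zame, Feng and van der Schaar use to score features one action at a time, has error $O(\sqrt{bM\ln k/n})$. In closely related two-action problems, polynomial approximation improves such rates by a factor $\sqrt{\ln b}$. We show that this improvement shrinks with $k$ and runs out near $k=\ln^2b$. When the distribution of the feature is known, we determine the minimax error for all $n,b,k,M$ to within a factor $O(\ln^2k)$. In particular, under uniform logging with $k\le\ln^2b$, a sufficiently small error $\varepsilon$ costs $bk^{3/2}/(\varepsilon^2\ln b)$ records, up to powers of $\ln k$. If $\ln b\le k^{1/2-\gamma}$ for a fixed $\gamma>0$, the plug-in estimator is optimal up to a constant. If $k\to\infty$, $\ln b\le k^{o(1)}$ and $n/(bM\ln k)\to\infty$, the minimax error is $(1+o(1))\sqrt{bM\ln k/(8n)}$.

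## 1 Introduction

Before building a personalized policy on a feature, a decision maker would like to know what the feature is worth. The available data usually come from an earlier policy, and they record only the reward of the action taken.

Atan et al. [1] score feature type $i$ for action $a$ by its *relevance*
$$g(a,i)=\mathbb E\,\ell\big(\bar r(a,X_i)-\bar r(a)\big).$$
Here $\bar r(a,X_i)$ is the mean reward given the feature, $\bar r(a)$ is the overall mean, and $\ell$ is a Lipschitz loss. They estimate each conditional mean and substitute it into this formula. For fixed overlap and known propensities, the error is of order $\sqrt{b/n}$ for a feature with $b$ values. It is of order $n^{-1/3}$ for a continuous feature with Lipschitz mean rewards. They also stress that applications usually involve many actions.

Separate scores for the actions do not determine what a feature is worth. In Table 1, both features have relevance $1/4$ for both actions under absolute loss. The best policy using $X_1$ earns $1/2$, while the best policy using $X_2$ earns $3/4$.

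**Table 1.** Conditional mean rewards. The features are independent fair signs, and the two actions have means $\frac12+\frac14(x_1\pm x_2)$.

| | $X_1=-1$ | $X_1=1$ | $X_2=-1$ | $X_2=1$ |
|---|---|---|---|---|
| Action 1 | 0.25 | 0.75 | 0.25 | 0.75 |
| Action 2 | 0.25 | 0.75 | 0.75 | 0.25 |

We therefore study the many-action counterpart of relevance, the *value* of the feature:
$$V=\mathbb E\max_a\bar r(a,X_i).$$
Relevance under absolute loss is a two-action case. If action $a$ competes only with an action of constant mean $\bar r(a)$, then $V=\bar r(a)+g(a,i)/2$.

We ask how far the plug-in rates of [1] can be improved for $V$. An improvement can come from pooling: each of the $b$ feature values receives a nearly unbiased but noisy estimate, and averaging removes the noise. We show that, up to factors of $\ln k$, pooling over $b$ values with $k$ actions gains only as much as pooling over $b^{1/\sqrt k}$ values with two actions. Slightly beyond $k=\ln^2b$, it gains at most a constant. Estimating the single number $V$ then takes enough data to learn the entire policy to the same order of accuracy.

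Section 2 discusses earlier work and Section 3 fixes the model. Section 4 describes the estimators and states the main results. Section 5 treats continuous features and Section 6 concludes. All proofs are collected in the Appendix.

## 2 Related Work

The closest statistical work concerns the $L_1$ distance between distributions on $b$ points, which is essentially the two-action value. Following Valiant and Valiant [2], Jiao, Han and Weissman [3] proved that its minimax error is of order $\sqrt{b/(n\ln n)}$ when $n\gtrsim b/\ln b$ and $\ln n\lesssim\ln b$. The method pairs polynomial approximation with priors that have matching moments. It goes back to Lepski, Nemirovski and Spokoiny [4] and Cai and Low [5]. Vinayak et al. [6] study many units with few observations each. In these works the nonsmooth function has one or two arguments. Our contribution is the dependence on the number of arguments.

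The closest question is that of Kong, Valiant and Brunskill [7]. They show that, in linear contextual bandits with Gaussian contexts, the optimal value can be estimated long before a good policy can be learned. Lee et al. [8] give lower bounds and further algorithms for more general linear models. We know of no earlier result that locates the number of actions at which this advantage disappears for a finite feature. Evaluating a *given* policy is a linear problem with a different theory [9, 10, 11].

We borrow several techniques.

- The factor $\sqrt k$ is the approximate degree of the OR function, found by Nisan and Szegedy [12].
- Our two-level priors are modeled on the composition of dual polynomials with one-sided error, used by Bun and Thaler [13] and Sherstov [14].
- Chebyshev polynomials are used to hide mass at zero in support-size estimation [15] and in [11].
- Complex-analytic bounds on distances between mixtures appear in [16].
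- For a single context, the constant in Theorem 3 is half the classical threshold for detecting a sparse signal [17, 18]. Theorem 3 shows that pooling $\exp(k^{o(1)})$ contexts does not lower it.

## 3 Data

We observe $n$ independent copies of $(\boldsymbol X,A,R^{\rm obs})$. The action $A\in\{1,\dots,k\}$ is drawn from a known logging policy $p_0(\cdot\mid\boldsymbol X)$. The potential rewards $R(1),\dots,R(k)$ lie in $[0,1]$, and $R^{\rm obs}=R(A)$.

**Assumption 1 (Overlap).** $p_0(a\mid\boldsymbol x)\ge1/M$ for all $a$ and $\boldsymbol x$.

**Assumption 2 (Unconfoundedness).** Given $\boldsymbol X$, the action is independent of the potential rewards.

Necessarily $M\ge k$, with equality for uniform logging. Fix a feature type $i$ with values in $\{1,\dots,b\}$, where $b,k\ge2$. Write
$$p_x=\Pr(X_i=x),\qquad r(a,x)=\mathbb E[R(a)\mid X_i=x],\qquad V=\sum_xp_x\max_ar(a,x).$$

A *design* consists of a feature distribution and a logging policy. The minimax error is
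$$\mathcal E=\sup_{\text{designs}}\ \inf_{\widehat V}\ \sup_{\text{reward laws}}\mathbb E|\widehat V-V|.$$
Estimators may be randomized and may use the design. Our lower bounds therefore also hold when the design is unknown. Among our upper bounds, only that of Theorem 1 uses the probabilities $p_x$.

The basic measure of sample size is
$$\lambda=\frac n{bM}.$$
Under uniform logging, this is the average number of records per pair $(a,x)$. The letters $c,C$ denote positive universal constants that may change from line to line.

## 4 Estimating the Value of a Feature

Both of our estimators first remove the logging bias by rejection sampling. Each record is kept with probability $1/(Mp_0(A\mid\boldsymbol X))$, and its reward is replaced by a Bernoulli variable with mean $R^{\rm obs}$. By Assumptions 1 and 2, a record is kept and has $(A,X_i)=(a,x)$ with probability $p_x/M$. Its reward is then Bernoulli with mean $r(a,x)$.

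### 4.1 The Plug-in Estimator

Let $\widehat r(a,x)$ be the mean kept reward for $(a,x)$, or $1/2$ if there is none. Let $N(x)$ count all records with $X_i=x$. Put
$$\widehat V_{\rm plug}=\sum_x\frac{N(x)}n\max_a\widehat r(a,x).$$
Lemma 1 in the Appendix gives
$$\mathbb E|\widehat V_{\rm plug}-V|\le C\min\Big\{1,\sqrt{\ln k/\lambda}\Big\}.\tag{1}$$
The same bound holds for the expected shortfall from $V$ of the greedy policy $x\mapsto\arg\max_a\widehat r(a,x)$.

### 4.2 A Corrected Estimator

The second estimator treats each feature value in three steps and then averages with weights $p_x$. Lemma 4 gives the details.

**A.** Use part of the data to place a window around the largest mean reward.

**B.** For each level in the window and each action, estimate without bias a smoothed indicator that the action's mean exceeds that level.

**C.** Combine these estimates through multilinear polynomials of degree $O(\sqrt k)$ that detect whether any action exceeds the level. Then integrate over levels.

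Sharper indicators have noisier estimates, and Step C multiplies about $\sqrt k$ of them. Averaging over feature values can absorb a variance inflation of $b^c$, which leaves $b^{c/\sqrt k}$ for each factor. The first theorem shows that no estimator does substantially better. Define
$$H=\ln k+\frac{\ln b}{\sqrt k},\qquad\psi_G=\min\Big\{1,\ \frac1G\ln\Big(1+\sqrt{G/\lambda}\Big)\Big\}\quad(G>0).$$

**Theorem 1.** *For all $n\ge1$, $b\ge2$ and $M\ge k\ge2$,*
$$\frac{c\,\psi_H}{\ln k}\le\mathcal E\le C\,\psi_H\ln k.$$

Let $n(\varepsilon)$ be the least $n$ with $\mathcal E\le\varepsilon$. For $\varepsilon<c/\ln k$, solving the two inequalities for $n$ gives
$$\frac{bMH}{(e^{C\varepsilon H\ln k}-1)^2}\le n(\varepsilon)\le\left\lceil\frac{bMH}{(e^{c\varepsilon H/\ln k}-1)^2}\right\rceil.$$
For $\varepsilon\le c/(H\ln k)$, both sides are within a factor $O(\ln^2k)$ of $bM/(\varepsilon^2H)$. If also $M=k\le\ln^2b$, then
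$$n(\varepsilon)=\frac{b\,k^{3/2}}{\varepsilon^2\ln b}\quad\text{up to constants and powers of }\ln k.$$

### 4.3 Many Actions

Since $\psi_H\le(H\lambda)^{-1/2}$, Theorem 1 gives $\mathcal E=o(\sqrt{\ln k/\lambda})$ whenever $\sqrt k\ln k=o(\ln b)$. With somewhat more actions, the plug-in rate cannot be improved.

**Theorem 2.** *For every $\gamma\in(0,1/2)$ there is $c_\gamma>0$ such that, whenever $\ln b\le k^{1/2-\gamma}$,*
$$c_\gamma\min\Big\{1,\sqrt{\frac{bM\ln k}n}\Big\}\le\mathcal E\le C\min\Big\{1,\sqrt{\frac{bM\ln k}n}\Big\}.$$

With still more actions, subtracting a fixed number from the plug-in estimate is optimal, including the constant.

**Theorem 3.** *Suppose that $k\to\infty$, $\ln b\le k^{o(1)}$ and $\lambda/\ln k\to\infty$. Then*
$$\mathcal E=(1+o(1))\sqrt{\frac{bM\ln k}{8n}},$$
*and $\widehat V_{\rm plug}-\sqrt{bM\ln k/(8n)}$ attains this error.*

The lower bounds compare two populations. In the first, most feature values have no action appreciably better than a default, while a few have many. In the second, almost every feature value has such an action. We arrange that any $D$ actions have the same joint distribution of means in both populations, where $D$ can be of order $\sqrt k$. For Theorems 1 and 2, we also disguise each good action by matching moments. The evidence that separates the populations is then a product of at least $D$ weak signals.

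## 5 Extension: Continuous Features

Now let $X_i$ have an arbitrary distribution on $[0,1]$. We use the smoothness condition of [1], with constant one.

**Assumption 3.** $|r(a,x)-r(a,x')|\le|x-x'|$ for all $a,x,x'$.

Define $\mathcal E_{\rm Lip}$ in the same way as $\mathcal E$, over this class. For the $L_1$ norm of one Lipschitz function in white noise, the rate $n^{-1/3}$ can be improved by a power of $\ln n$ [4, 19]. With many actions there is no such gain, and binning is rate-optimal.

**Theorem 4.** *Let $\gamma\in(0,1/2)$, $n\ge2048\,M\ln k$ and $\ln n\le k^{1/2-\gamma}$. Then*
$$c_\gamma\Big(\frac{M\ln k}n\Big)^{1/3}\le\mathcal E_{\rm Lip}\le C\Big(\frac{M\ln k}n\Big)^{1/3}.$$
*The plug-in estimator on $\lceil(n/(M\ln k))^{1/3}\rceil$ equal bins attains the upper bound.*

## 6 Conclusion

The number of actions determines how far plug-in rates for the value of a feature can be improved. With a known design, the possible gain is governed by $\ln b/\sqrt k$. It is at most a constant once $\ln b\le k^{1/2-\gamma}$.

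Our bounds match up to constants for bounded $k$ and in the range of Theorem 2. Between these ranges a factor $O(\ln^2k)$ remains. We also leave open the upper bound of Theorem 1 for an unknown design.

## Appendix

We first prove four lemmas for the upper bounds and four for the lower bounds. For a signed or complex measure, $\|\cdot\|$ is the total variation norm, so a probability law has norm one. For a random variable, $\|\cdot\|_2$ is the root mean square.

### Lemmas for the upper bounds

**Lemma 1.** *For $\eta\in(0,1/2]$, put*
$$\beta=\sqrt{\frac{\ln k}{2\lambda}},\qquad\beta'=\frac\beta{\sqrt{1-\eta}},\qquad\tau=\frac2{\sqrt\lambda}+\frac{2(1+\ln k)}{\eta^2\lambda}.$$
*Then*
$$\mathbb E|\widehat V_{\rm plug}-V|\le\beta'+3\tau,\qquad\mathbb E|\widehat V_{\rm plug}-\tfrac\beta2-V|\le\beta'-\tfrac\beta2+3\tau.$$
*The expected shortfall of the greedy policy is at most $2(\beta'+\tau)$.*

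*Proof.* Ignore values with $p_x=0$ and put $\lambda_x=np_x/M$. Then
$$\sum_xp_x\lambda_x^{-1/2}\le\lambda^{-1/2},\qquad\sum_xp_x\lambda_x^{-1}\le\lambda^{-1}.\tag{2}$$
By Chernoff's bound, some action has fewer than $(1-\eta)\lambda_x$ kept records at $x$ with probability at most
$$\min\{1,ke^{-\eta^2\lambda_x/2}\}\le\frac{2(1+\ln k)}{\eta^2\lambda_x}.$$

Condition on counts for which this does not happen. Let $Y_x=\max_a|\widehat r(a,x)-r(a,x)|$ and $\beta_x=\sqrt{\ln k/(2(1-\eta)\lambda_x)}$. Hoeffding's inequality gives $\Pr(Y_x>\beta_x+t)\le2e^{-\lambda_xt^2}$. For one fixed action, the same bound holds without $\beta_x$.

Let $a_x$ be optimal at $x$. Integrating the tails and using (2) gives
$$\sum_xp_x\mathbb E(Y_x-\beta_x)_+\le\tau,\qquad\sum_xp_x\mathbb E|\widehat r(a_x,x)-r(a_x,x)|\le\tau,\qquad\sum_xp_x\beta_x\le\beta'.$$
Hence $Y=\sum_xp_x\max_a\widehat r(a,x)-V$ satisfies $\mathbb E(Y-\beta')_+\le\tau$ and $\mathbb E(-Y)_+\le\tau$. Replacing $p_x$ by $N(x)/n$ costs at most $\sqrt{b/n}\le\tau$ in expectation. This proves both inequalities. The greedy policy loses at most $2\sum_xp_xY_x$. ∎

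Taking $\eta=1/2$, and noting that errors never exceed one, gives (1).

**Lemma 2.** *Let $P$ be a real polynomial of degree at most $K$ with $|P|\le1$ on $[0,4]$. Let $S\sim{\rm Poisson}(\mu r)$, where $\mu>0$ is known and $r\in[0,1]$. There is an unbiased estimator $\widehat P(S)$ of $P(r)$ with*
$$\mathbb E\widehat P^2\le(1+134K/\mu)^K.$$

*Proof.* The bound increases with $K$, so we may take $K$ to be the degree. Replace each $r^j$ in $P$ by $S(S-1)\cdots(S-j+1)/\mu^j$. Comparing coefficients in
$$\mathbb E\big[(1+t/\mu)^S(1+t'/\mu)^S\big]=e^{r(t+t'+tt'/\mu)}$$
shows that this estimator is unbiased and that
$$\mathbb E\widehat P^2=\sum_{j=0}^K\frac{r^jP^{(j)}(r)^2}{j!\,\mu^j}.$$

The trigonometric polynomial $P(4\sin^2\vartheta)$ has degree at most $2K$ and is bounded by one on the real line. By the maximum principle, its modulus is at most $e^{2K|\operatorname{Im}\vartheta|}$ everywhere.

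Let $r>0$, $1\le j\le K$ and $|z-r|=j\sqrt r/(4K)$. Choose $\sqrt z$ with nonnegative real part. Then $|\sqrt z-\sqrt r|\le j/(4K)$ and $|\sqrt z|/2\le0.6$. On the disc of radius $0.6$, $\arcsin$ is 2-Lipschitz. Taking $\vartheta=\arcsin(\sqrt z/2)$ therefore gives $|P(z)|\le e^{j/2}$.

Cauchy's estimate now gives $r^{j/2}|P^{(j)}(r)|\le(7K)^j$. Finish with $K^j/j!\le e^j\binom Kj$ and $49e<134$. ∎

Put $\kappa=\lceil\log_2(4k)\rceil$.

**Lemma 3.** *For $v\in\mathbb R$ and $\epsilon>0$ there is a polynomial $P_{v,\epsilon}$ of degree at most $20\kappa/\epsilon$ that maps $[0,4]$ into $[0,1]$ and satisfies*
$$|P_{v,\epsilon}(r)-\mathbb I(r>v)|\le\frac1{16k}\Big(\frac\epsilon{|r-v|}\Big)^3\qquad\text{for }r\in[0,4],\ |r-v|\ge\epsilon.$$

*Proof.* Let $N=\lceil20/\epsilon\rceil$. Let $W\in[-\pi,\pi]$ have density proportional to the Jackson kernel
$$\Big(\frac{\sin(Nt/2)}{N\sin(t/2)}\Big)^{2\kappa}.$$
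The kernel is at most $(\pi/(N|t|))^{2\kappa}$, and it is at least $(2/\pi)^{2\kappa}$ for $|t|\le\pi/N$. Integration gives $\Pr(|W|\ge t)\le(5/(Nt))^{2\kappa-1}$.

Define
$$P_{v,\epsilon}(2-2\cos\vartheta)=\Pr\big(2-2\cos(\vartheta+W)>v\big).$$
The right side is an even trigonometric polynomial of degree at most $\kappa(N-1)$, so $P_{v,\epsilon}$ has the stated degree and range. Its error at $r$ is at most
$$\Pr(2|W|\ge|r-v|)\le\Big(\frac\epsilon{2|r-v|}\Big)^{2\kappa-1}.$$
Finally, $2\kappa-1\ge3$ and $2^{1-2\kappa}\le1/(16k)$. ∎

**Lemma 4.** *Let $G\ge\kappa$ and $\mu>0$. Let $S_a\sim{\rm Poisson}(\mu r_a)$, $a=1,\dots,k$, be independent, with $r_a\in[0,1]$. There is an estimator $Z$ of $r^*=\max_ar_a$ with*
$$|\mathbb EZ-r^*|\le\frac{C\kappa}G\ln\Big(1+\sqrt{G/\mu}\Big),\qquad\operatorname{Var}Z\le\frac{e^{C\sqrt k\,G}}\mu.$$

*Proof.* Set
$$K=\frac G{\ln(1+\sqrt{G/\mu})},\qquad\epsilon=\frac{20\kappa}K,\qquad w=\min\{1,\sqrt{G/\mu}\}.$$
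Let $J\ge0$ be the least integer with $4^J\epsilon\ge w$. Since $w/\epsilon\le G/\kappa$, we have $(J+1)\kappa\le2G$. Also,
$$K\ln(1+536K/\mu)\le CG.\tag{3}$$
For $\mu\ge G$, this follows from $K\le\sqrt{G\mu}/\ln2$. For $\mu<G$, we have $K\le G/\ln2$, so the logarithm in (3) is at most $C\ln(1+\sqrt{G/\mu})$.

By Poisson thinning, split the observations into independent parts. The pilot part has rate parameter $\mu/2$. Part $j$, for $0\le j\le J$, has rate parameter $\mu_j=2^{-j-2}\mu$.

*Step A: the window.* From the pilot counts $S_a'$, form $\tilde r=\min\{1,\max_a2S_a'/\mu\}$. Put $I=[\tilde r-w,\tilde r+w]$.

If $\mu<G$, then $w=1$ and $r^*\in I$. Otherwise, Bernstein's inequality and a union bound give $\mathbb E(\tilde r-r^*)^2\le C\kappa/\mu$. Using $(t-w)_+\le t^2/(4w)$, we obtain in both cases
$$\mathbb E(|\tilde r-r^*|-w)_+\le C\epsilon,\qquad\mathbb E(\tilde r-r^*)^2\le Cw^2.\tag{4}$$

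*Step B: the indicators.* For a level $u$, put
$$\varphi_{a,j}(u)=P_{u+4^j\epsilon,\,2^j\epsilon}(r_a).$$
This polynomial has degree at most $2^{-j}K$. Lemma 2, applied to part $j$, gives an unbiased estimator with
$$\|\widehat\varphi_{a,j}(u)\|_2\le B_j:=(1+536K/\mu)^{2^{-j-1}K}.$$
For fixed $u$, these estimators are independent over $(a,j)$.

*Step C: the combination.* Let $D=\lceil4\sqrt k\rceil$. The function $(\sin D\vartheta/(D\sin\vartheta))^2$ is a polynomial of degree $D-1$ in $y=\sin^2\vartheta$. It equals one at $y=0$ and lies in $[0,1/16]$ for $1/k\le y\le1$. Substitute $y=\sum_az_a/k$. Let $F$ be the multilinear polynomial that agrees with the result on $\{0,1\}^k$; its degree is less than $D$.

For $z\in[0,1]^k$, $F(z)$ is the mean of $F$ at independent Bernoulli variables with means $z_a$. Hence
$$0\le F(z)\le1,\qquad1-\sum_az_a\le F(z)\le\frac1{16}+1-\max_az_a.\tag{5}$$
Define
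$$\Pi(u)=\prod_{j=0}^JF\big(\varphi_{1,j}(u),\dots,\varphi_{k,j}(u)\big).$$
Let $\widehat\Pi(u)$ be the same expression in the $\widehat\varphi_{a,j}(u)$. It is unbiased by multilinearity and independence. Our estimator is
$$Z=\tilde r+w-\int_I\widehat\Pi(u)\,du.$$

*Bias.* For $u\ge r^*$, Lemma 3 and (5) give
$$1-\Pi(u)\le\sum_j\Big(\frac{2^j\epsilon}{4^j\epsilon+u-r^*}\Big)^3.$$
The integral of the right side over $u\ge r^*$ is at most $\epsilon$.

If $r^*-u\ge2\cdot4^j\epsilon$ with $j\le J$, then factors $0,\dots,j$ of $\Pi(u)$ are each at most $1/8$. Therefore
$$\int_{I\cap(-\infty,r^*)}\Pi(u)\,du\le2\epsilon+\sum_{j<J}2\cdot4^{j+1}\epsilon\,8^{-j-1}+2w\,8^{-J-1}\le5\epsilon.$$
If $\widehat\Pi(u)$ were replaced by $\mathbb I(u\ge r^*)$, then $Z$ would be the point of $I$ nearest to $r^*$. Thus
$$|\mathbb E[Z\mid\tilde r]-r^*|\le6\epsilon+(|\tilde r-r^*|-w)_+,$$
and (4) gives the bias bound.

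*Variance.* The polynomial $F$ has at most $(k+1)^D$ monomials. By Möbius inversion, each coefficient has modulus at most $2^D$. Using (3), $\ln(2k+2)\le\kappa$ and $(J+1)\kappa\le2G$, we get
$$\|\widehat\Pi(u)\|_2\le\prod_{j=0}^J\big((2k+2)B_j\big)^D\le e^{C\sqrt k\,G}.$$
Minkowski's inequality and (4) give $\mathbb E(Z-r^*)^2\le w^2e^{C\sqrt kG}$. Since $w^2\le G/\mu$, the claim follows. ∎

### Lemmas for the lower bounds

The first lemma is classical Chebyshev extrapolation.

**Lemma 5.** *For an integer $m\ge1$ and $y>0$, there are laws $\nu_0$ on $[-1,0]$ and $\nu_1$ on $[-1,0]\cup\{y\}$ with equal moments through order $m$ and*
$$\nu_1(\{y\})\ge\cosh^{-2}(m\sqrt y)\ge\max\{1-m^2y,\ e^{-2m\sqrt y}\}.$$

*Proof.* Let $t_0<\dots<t_m$ be the extremal points in $[-1,0]$ of the Chebyshev polynomial $T_m(1+2t)$. Let $L_j$ be their Lagrange basis. The signed measure
$$\sigma=\delta_y-\sum_jL_j(y)\delta_{t_j}$$
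annihilates polynomials of degree at most $m$. Both $L_j(y)$ and $T_m(1+2t_j)$ have sign $(-1)^{m-j}$. Hence
$$\|\sigma\|=1+T_m(1+2y)\le2\cosh^2(m\sqrt y).$$
Take $\nu_1$ and $\nu_0$ to be the normalized positive and negative parts of $\sigma$. ∎

For laws $\nu_0,\nu_1$ on $[-1,1]$ and a height $\Delta\in(0,1]$, define
$$\alpha=\nu_1([\Delta,1]),\qquad\zeta=\frac k\Delta\max\Big\{\int\theta_+\,d\nu_0,\ \int(\theta-\Delta)_+\,d\nu_1\Big\}.\tag{6}$$
Shrinking both laws and $\Delta$ by a common factor leaves $\alpha$ and $\zeta$ unchanged.

With $K$ matching moments and constant $\alpha$, Lemma 5 gives a height of order $K^{-2}$. Allowing a small $\zeta$ gives a height of order $1/(K\ln k)$.

**Lemma 6.** *For every integer $K\ge1$, there are laws on $[-1,1]$ with equal moments through order $K$, and a height $\Delta\ge c/(K\ln k)$, such that $\alpha\ge1/2$ and $\zeta\le1/10$.*

*Proof.* Let $m=\lceil A\ln k\rceil$, where $A$ is a large universal constant. If $K\le m$, use Lemma 5 with order $K$ and $y=\Delta=1/(4K^2)$.

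Suppose $K>m$. Take the laws of Lemma 5 with order $m$ and $y=1/(4m^2)$, and dilate them by $L=m/20$. Call the results $\sigma_0,\sigma_1$. Both are supported on $[-L,0]$, except that $\sigma_1$ has an atom of mass at least $3/4$ at $1/(80m)$.

Fix a real even Schwartz function $\phi$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Cauchy–Schwarz and Plancherel's identity give, for $j\ge1$,
$$\int(1+|z|)|\phi^{(j)}(z)|\,dz\le C\|(1+z^2)\phi^{(j)}\|_{L^2}\le Cj^22^j.$$

Put $f=(\sigma_1-\sigma_0)*\phi$. Expand $\phi(z-t)$ in $t$ through order $m$. The polynomial part integrates to zero against $\sigma_1-\sigma_0$. The integral form of the remainder gives
$$\int(1+|z|)|f(z)|\,dz\le C(1+L)\frac{L^{m+1}}{(m+1)!}(m+1)^22^{m+1}\le C2^{-m}.\tag{7}$$

Since $\int f=0$, the positive measures $\sigma_1+f_-\,dz$ and $\sigma_0+f_+\,dz$ have equal mass. For large $A$, this mass lies in $[1,3/2]$. The Fourier transform of their difference vanishes on $[-1,1]$.

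Normalize these measures, and let $\nu_1,\nu_0$ be their images under $\theta=\sin(z/K)$. A polynomial of degree at most $K$ in $\theta$ is a combination of the functions $e^{\mathrm ijz/K}$ with $|j|\le K$. The moments through order $K$ therefore agree.

Take $\Delta=\sin(1/(80mK))\ge1/(100mK)$. Then $\alpha\ge1/2$. The interval $[-L,0]$ maps into $[-1,0]$, so only $f$ contributes to $\zeta$. By (7) and $|\sin(z/K)|\le|z|/K$, we have $\zeta\le Ckm2^{-m}$. This is at most $1/10$ for large $A$. ∎

Given $\theta\in[-1,1]$, let $S^+,S^-$ be independent Poisson variables with means $\lambda(1\pm\theta)/2$. Let $Q_j$ be their joint law when $\theta\sim\nu_j$. The likelihood ratio of $\theta$ to $0$ is
$$\Lambda_\theta=(1+\theta)^{S^+}(1-\theta)^{S^-}.$$

**Lemma 7.** *Let $G\ge1$ and $h=\min\{1,\sqrt{G/\lambda}\}$. There is an integer $K\in[1,16G]$, with $h/K\ge\psi_G/20$, that has the following property. If $\nu_0,\nu_1$ are supported on $[-h,h]$ and have equal moments through order $K$, then $\|Q_1-Q_0\|\le e^{-G}$.*

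*Proof.* Put $u=G/(\lambda h^2)\ge1$ and $K=\lceil10G/\ln(1+u)\rceil\le16G$. If $\lambda\ge G$, then $h/K\ge1/(16\sqrt{\lambda G})\ge\psi_G/16$. Otherwise $h=1$ and
$$\frac1K\ge\frac12\min\Big\{1,\frac{\ln(1+u)}{10G}\Big\}\ge\frac{\psi_G}{20}.$$

Since $\ln(1+u)\le u/\sqrt{1+u}$, we have $e\lambda h^2/K\le\min\{1/2,(1+u)^{-1/2}\}$. Under parameter $0$, $\mathbb E[\Lambda_\theta\Lambda_{\theta'}]=e^{\lambda\theta\theta'}$. Cauchy–Schwarz now gives
$$\|Q_1-Q_0\|^2\le\sum_{j>K}\frac{\lambda^j}{j!}\Big(\int\theta^j\,d(\nu_1-\nu_0)\Big)^2\le4\sum_{j>K}\Big(\frac{e\lambda h^2}K\Big)^j\le8e^{-5G}\le e^{-2G}.\qquad∎$$

**Lemma 8.** *Let $\nu_0,\nu_1,\Delta,\alpha,\zeta$ be as in (6). Let $\bar q\in(0,1]$ and $\rho\ge2\bar q$. Suppose that*
$$\|Q_0+z(Q_1-Q_0)\|\le1+1/k\qquad\text{for all complex }z\text{ with }|z|=\rho.\tag{8}$$

*(a) If $D\ge1$ is an integer, $\delta\in(0,1)$ and $k\alpha\bar q\ge4D^2/\delta^2$, then*
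$$\mathcal E\ge\frac\Delta4\Big(1-2\delta-\zeta-6b(\bar q/\rho)^D\Big).$$

*(b) If $\bar q=1$, then $\mathcal E\ge\frac\Delta4(\alpha-\zeta-6b/\rho)$.*

*Proof.* Use a single uniformly distributed feature. Actions $1,\dots,k-1$ have propensity $1/M$, and action $k$ has the remaining probability. Rewards are Bernoulli, with $r(k,x)=1/2$ and $r(a,x)=(1+\theta_{a,x})/2$ for $a<k$.

*The priors.* Let $\pi_0,\pi_1$ be laws on $[0,\bar q]$ with equal moments of all orders below $D$. Under hypothesis $j$, draw $q_x\sim\pi_j$ independently for each $x$. Given $q_x$, draw the $\theta_{a,x}$ independently from $(1-q_x)\nu_0+q_x\nu_1$.

*Indistinguishability.* First let the sample size be Poisson with mean $n$. The success and failure counts are sufficient, and they are independent across $x$. The counts for action $k$ carry no information. Given $q_x=q$, the other counts at $x$ have law
$$\big(Q_0+q(Q_1-Q_0)\big)^{\otimes(k-1)}=\sum_lq^l\,\Gamma_l$$
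for certain signed measures $\Gamma_l$.

By (8), this polynomial has norm at most $e$ on the circle $|q|=\rho$. Cauchy's estimate gives $\|\Gamma_l\|\le e\rho^{-l}$. Terms with $l<D$ cancel between the hypotheses. The total variation distance at one feature value is therefore at most
$$\frac e2\sum_{l\ge D}(\bar q/\rho)^l\le e(\bar q/\rho)^D.$$

Summing over feature values multiplies this by $b$. The distance is nondecreasing in the sample size, and $\Pr({\rm Poisson}(n)\ge n)\ge1/2$. For exactly $n$ records, the distance thus satisfies
$${\rm TV}\le6b(\bar q/\rho)^D.$$

*Separation.* We have $2V-1=b^{-1}\sum_x\max_{a<k}(\theta_{a,x})_+$. Put $U=\min\{2V-1,\Delta\}$. Counting the values $x$ at which some $\theta_{a,x}\ge\Delta$ gives
$$\mathbb E_1U\ge\Delta\Big(1-\int(1-\alpha q)^{k-1}d\pi_1(q)\Big).$$
For the other hypothesis, bound the maximum at $x$ by $\Delta\,\mathbb I(q_x>0)$ plus a sum over actions. An action drawn from $\nu_0$ contributes $\theta_+$ to this sum, and one drawn from $\nu_1$ contributes $(\theta-\Delta)_+$. Hence
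$$\mathbb E_0U\le\Delta\big(1-\pi_0(\{0\})+\zeta\big).$$

For any estimator, let $\widehat U$ be $2\widehat V-1$ clipped to $[0,\Delta]$. Then $|\widehat U-U|\le2|\widehat V-V|$ and $\mathbb E_1\widehat U-\mathbb E_0\widehat U\le\Delta\,{\rm TV}$. Adding the two Bayes risks yields
$$4\mathcal E\ge\Delta\Big(\pi_0(\{0\})-\int(1-\alpha q)^{k-1}d\pi_1-\zeta-{\rm TV}\Big).$$

*Choice of $\pi_0,\pi_1$.* For (b), take point masses at $0$ and $1$, with $D=1$.

For (a), apply Lemma 5 with $m=D$ and $y=\delta/D^2$, and map both laws by $t\mapsto\bar q(y-t)/(1+y)$. Let $\pi_0$ be the image of the law with the atom at $y$, and let $\pi_1$ be the other image. Then $\pi_0(\{0\})\ge1-\delta$, and $\pi_1$ is supported on $[\delta\bar q/(2D^2),\bar q]$. The integral is at most
$$\exp\big(-k\alpha\delta\bar q/(4D^2)\big)\le e^{-1/\delta}\le\delta.\qquad∎$$

### Proofs of the theorems

**Proof of Theorem 1.** *Lower bound.* Put $G=100H$ and take $h,K$ from Lemma 7. Scale the laws of Lemma 6 by $h$. Then $\alpha\ge1/2$, $\zeta\le1/10$ and
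$$\Delta\ge\frac{ch}{K\ln k}\ge\frac{c\,\psi_H}{\ln k},$$
because $\psi_G\ge\psi_H/100$. By Lemma 7, condition (8) holds with $\rho=e^G/k\ge2$. Take $\bar q=1$.

If $k\ge800$, use Lemma 8(a) with $\delta=1/10$ and $D=\lfloor\sqrt{k/800}\rfloor$. Otherwise use Lemma 8(b) and put $D=1$. In both cases $D\ge\max\{1,\sqrt k/60\}$, so
$$D\ln\rho\ge99\ln k+\ln b\ge\ln(60b).$$
Thus $6b\rho^{-D}\le1/10$, and $\mathcal E\ge3\Delta/40$.

*Upper bound.* Put $G=c_0\ln b/\sqrt k$. Choose $c_0\le1$ so that the factor $e^{C\sqrt kG}$ in Lemma 4 is at most $b^{1/4}$.

If $G<\kappa$, then $\ln k\le H\le C\ln k$. In this case $\psi_H\ln k\ge c\min\{1,\sqrt{\ln k/\lambda}\}$, and (1) suffices.

Suppose $G\ge\kappa$. Then $G\le H\le CG$ and $1\le H\le2\ln b$. If $\lambda\le b^{-1/2}$, then $\psi_H\ge1/8$ and the claim is trivial. So assume $\lambda>b^{-1/2}$.

Consider a sample of Poisson size with mean $n/2$. After rejection sampling, the success counts are independent Poisson variables with means $\mu_xr(a,x)$, where $\mu_x=np_x/(2M)$. Apply Lemma 4 at each $x$ with $p_x>0$, and form $\sum_xp_xZ_x$. By Jensen's inequality and (2), its bias is at most
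$$\frac{C\kappa}G\ln\Big(1+\sqrt{2G/\lambda}\Big)\le\frac{C\ln k}H\ln\Big(1+\sqrt{H/\lambda}\Big).$$
Its variance is at most $b^{1/4}\sum_xp_x^2/\mu_x=2b^{-3/4}/\lambda$. Its standard deviation is therefore at most
$$\sqrt2\,b^{-1/8}\min\{1,\lambda^{-1/2}\}\le\frac CH\min\{1,\lambda^{-1/2}\}\le C\psi_H.$$

Clip the estimate to $[0,1]$. To use exactly $n$ records, draw the Poisson size and output zero if it exceeds $n$. By Chebyshev's inequality, this adds at most $2/n\le2(b\lambda)^{-1/2}\le C\psi_H$ to the error. Together with $\mathcal E\le1$, this proves the bound. ∎

**Proof of Theorem 2.** The upper bound is (1). The hypothesis gives $\ln k\le H\le1+\ln k$. For $k$ below any constant depending on $\gamma$, the lower bound therefore follows from Theorem 1.

For larger $k$, apply Lemma 7 with $G=2\ln k$, so that $K\le32\ln k$. Take the laws of Lemma 5 with $m=K$ and $y=(\gamma/64)^2$, scaled by $h$. With $\Delta=yh$, we have $\zeta=0$ and $\alpha\ge e^{-2K\sqrt y}\ge k^{-\gamma}$. Condition (8) holds with $\rho=k$.

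Take $\bar q=1$, $\delta=1/10$ and $D=\lceil k^{1/2-\gamma}\rceil\ge\ln b$. Once $k$ is large in terms of $\gamma$,
$$k\alpha\ge k^{1-\gamma}\ge400D^2,\qquad6b\rho^{-D}\le6(e/k)^D\le\tfrac1{10}.$$
Lemma 8(a) gives $\mathcal E\ge c\gamma^2\min\{1,\sqrt{\ln k/\lambda}\}$. ∎

In both cases of this proof, the hard instances satisfy
$$|\theta_{a,x}|\le16\sqrt{\ln k/\lambda}.\tag{9}$$

**Proof of Theorem 3.** In Lemma 1, $\tau=o(\beta)$ for each fixed $\eta$, and $\beta/2=\sqrt{\ln k/(8\lambda)}$. Letting $\eta\downarrow0$ after taking the limit proves the upper bound.

For the lower bound, fix $s\in(1,2]$ and $\delta\in(0,1/2)$. Let $\nu_0,\nu_1$ be point masses at $0$ and at
$$\Delta=\frac1s\sqrt{\frac{2\ln k}\lambda}\to0.$$
Then $\alpha=1$ and $\zeta=0$. Under $Q_0$,
$$\mathbb E\Lambda_\Delta^s=\exp\Big(\lambda\Big[\frac{(1+\Delta)^s+(1-\Delta)^s}2-1\Big]\Big)=k^{(s-1)/s+o(1)}.$$

Every complex $\xi$ satisfies $|1+\xi|\le1+\operatorname{Re}\xi+2|\xi|^s$. For $|\xi|\le1$, this follows from $|1+\xi|\le(1+|1+\xi|^2)/2$. For $|\xi|>1$, it follows from the triangle inequality. Since $\mathbb E\Lambda_\Delta=1$,
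$$\|Q_0+z(Q_1-Q_0)\|=\mathbb E|1+z(\Lambda_\Delta-1)|\le1+4|z|^s\,\mathbb E\Lambda_\Delta^s.$$
Hence (8) holds for large $k$ with $\rho=k^{-1+\omega}$, where $\omega=(s-1)^2/(2s^2)$.

Take $D=\lceil\ln b\rceil$ and $\bar q=4D^2/(\delta^2k)=k^{-1+o(1)}$. Then $\bar q/\rho\to0$, and
$$6b(\bar q/\rho)^D\le6(e\bar q/\rho)^D\to0.$$
Lemma 8(a) gives
$$\mathcal E\ge\frac{1-2\delta-o(1)}s\sqrt{\frac{\ln k}{8\lambda}}.$$
Let $s\downarrow1$ and $\delta\downarrow0$. ∎

**Proof of Theorem 4.** With $b$ equal bins, each $r(a,x)$ is within $1/b$ of its conditional mean over the bin. Binning therefore changes $V$ by at most $1/b$. By (1), the error is at most $1/b+C\sqrt{bM\ln k/n}$, and the stated number of bins gives the upper bound.

For the lower bound, put
$$b=\Big\lfloor\Big(\frac n{256M\ln k}\Big)^{1/3}\Big\rfloor\ge2,$$
and let the feature be uniform on $\{1/b,2/b,\dots,1\}$. Since $\ln b\le\ln n\le k^{1/2-\gamma}$, the construction for Theorem 2 applies.

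By (9), any two of its mean rewards differ by at most $16\sqrt{bM\ln k/n}\le1/b$. They therefore extend to functions on $[0,1]$ that satisfy Assumption 3. The resulting lower bound is $c_\gamma\sqrt{bM\ln k/n}$, which has the stated order. ∎

## References

1. O. Atan, W. R. Zame, Q. Feng, M. van der Schaar. Constructing effective personalized policies using counterfactual inference from biased data sets with many features. arXiv:1612.08082.
2. G. Valiant, P. Valiant. The power of linear estimators. FOCS, 2011.
3. J. Jiao, Y. Han, T. Weissman. Minimax estimation of the $L_1$ distance. arXiv:1705.00807.
4. O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.
5. T. T. Cai, M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 2011.
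6. R. K. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. ICML, 2019.
7. W. Kong, G. Valiant, E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. arXiv:1912.06111.
8. J. N. Lee, W. Kong, A. Pacchiano, V. Muthukumar, E. Brunskill. Estimating optimal policy value in general linear contextual bandits. Preprint, 2023.
9. L. Li, R. Munos, C. Szepesvári. On minimax optimal offline policy evaluation. arXiv:1409.3653.
10. Y.-X. Wang, A. Agarwal, M. Dudík. Optimal and adaptive off-policy evaluation in contextual bandits. arXiv:1612.01205.
11. C. Ma, B. Zhu, J. Jiao, M. J. Wainwright. Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781.
12. N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4, 1994.
13. M. Bun, J. Thaler. Dual lower bounds for approximate degree and Markov–Bernstein inequalities. ICALP, 2013.
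14. A. A. Sherstov. Approximating the AND-OR tree. *Theory of Computing* 9, 2013.
15. Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47, 2019.
16. Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. COLT, 2017.
17. Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6, 1997.
18. D. Donoho, J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 2004.
19. Y. Han, J. Jiao, R. Mukherjee. On estimation of $L_r$-norms in Gaussian white noise models. arXiv:1710.03863.
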